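\documentclass[final,1p,sort&compress]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\newcommand{\Ah}{\hat{\mathcal{A}}}
\newcommand{\Ch}{\hat{C}}
\newcommand{\Cn}{\mathcal{C}_{\mathbf{n}}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\sym}{\mathbf{s}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\TGM}{{\rm TGM}(\Ah,\PP,\omega)}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Symbol based Two-Grid Convergence for Block
Saddle-Point Systems}
\author{Claude}
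\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and self-contained proof of the two-grid convergence theorem of
Bolten, Donatelli, Ferrari, and Furci for saddle-point matrices with multilevel
block circulant blocks. The method applies a Galerkin coarse grid correction and
one damped Jacobi step to Notay's transformed matrix, whose diagonal blocks are
assumed positive definite. The proof consists of a sum-of-squares identity and a
scalar equation for the eigenvalues. It needs no approximation property: under
symbol based bounds on the two parameters of the method, the spectral radius is
smaller than one for every full-rank prolongation.

One maximum in the printed bound on the relaxation parameter has to be replaced
by a minimum. This changes nothing when the pressure symbol is scalar, and an
example with a $2\times2$ pressure symbol shows that the uncorrected statement
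is false. As a complement, we bound the convergence rate uniformly on grids of
even size, under the usual conditions on the prolongation, when each symbol on
the block diagonal is scalar or has a zero of order two.
\end{abstract}

\begin{keyword}
Two-grid methods, saddle-point systems, block circulant matrices, matrix-valued
symbol
\MSC[2010] 65N55, 65F10, 15B05
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Linear systems in saddle-point form arise from the Stokes equations and from
many other constrained problems, and their iterative solution has a large
literature \cite{BGL}. Since the coefficient matrix is indefinite, it defines no
energy norm in which to analyze a multigrid method. Notay \cite{Notay16}
proposed to multiply it first by two block triangular matrices, so that both
diagonal blocks become positive definite. For the transformed system he bounded
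the spectral radius of the Two-Grid Method (TGM) with one damped Jacobi step,
assuming an approximation property for each diagonal block.

For structured matrices such hypotheses can be read from the symbols. Bolten,
Donatelli, Ferrari, and Furci did this for scalar symbols in \cite{BDFFscalar}
and for matrix-valued symbols in \cite{BDFF}. The main result of the latter
paper, \cite[Theorem~5]{BDFF}, gives conditions on the symbols under which the
TGM iteration matrix has spectral radius smaller than one. Its proof rests on
two substantial theorems. The approximation property is taken from the block
theory in \cite{BDFFblock}, then \cite[Theorem~4.4]{Notay16} is applied, and
finally the five terms of Notay's bound are estimated one by one. The scalar
case in \cite{BDFFscalar} follows the same scheme, and we know of no other proof.

In this paper we prove the result without either theorem. If $r$ is the residual
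associated with an error $z$, an explicit identity writes $\re(r^Hz)$ as a sum
of three squares. Every nonzero eigenvalue of the TGM with relaxation parameter
$\omega$ has the form $(\nu-\omega)/\nu$, where $\nu=r^Hz$ for a normalized
residual, and the identity gives $\re\nu>\omega/2$. This is the whole argument.
The only outside fact it uses is the Fourier diagonalization of circulant
matrices. The hypotheses of \cite{BDFF} on the symbols of the prolongation, and
on the uniqueness and simplicity of the zeros, turn out to be unnecessary.

The statement in \cite{BDFF} needs one correction. Its bound on $\omega$
contains the largest diagonal entry of the transformed pressure block, while the
proof given there requires the smallest. The two agree when the pressure symbol
is scalar, as in the Stokes application of \cite{BDFF}. We prove the theorem
with the smallest entry, for all block sizes, and we show that it is false with
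the largest.

The closest earlier ideas are Notay's. The transformation and the constants that
limit $\omega$ come from \cite{Notay16}. Locating two-grid eigenvalues by means
of vectors annihilated by the restriction goes back to \cite{Notay10}; see also
\cite{Notay15,Notay20}. Our inequality \eqref{eq:key} amounts to a lower bound
for the Hermitian part of the inverse of the transformed matrix, and we regard it
as implicit in \cite{Notay16}. What we contribute is its direct derivation, and
the observation that the theorem of \cite{BDFF} needs nothing more. A related
analysis for nonsymmetric positive definite systems, with a prolongation built
from the smoother and the restriction, is given in \cite{Xu}.

The paper is arranged in this way. Subsections
\ref{ssec:notation}--\ref{ssec:tgm} collect the definitions.
Section~\ref{sec:main} contains the complete proof of the convergence theorem.
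The later sections are complements and play no role in that proof. In
Section~\ref{sec:rate} the same computation yields Notay's quantitative bound
and, under further assumptions, a rate independent of the matrix size.
Section~\ref{sec:examples} presents two counterexamples, and
Section~\ref{sec:conclusions} concludes.

\subsection{Notation and basic facts}\label{ssec:notation}

We abbreviate Hermitian positive definite by HPD. For Hermitian matrices,
$X\le Y$ is the usual semidefinite ordering, and for $X\ge0$ we set
$\|x\|_X^2=x^HXx$. For a matrix-valued function, $\|\ff\|_\infty$ is the
essential supremum of $\|\ff(\bth)\|_2$. Complex entries are allowed, so that
$B^H$ takes the place of the matrix $B^T$ of the real case.

Let $\mathbf{n}=(n,n)$ and $\Gamma_n=\frac{2\pi}{n}\{0,\dots,n-1\}^2$. A
bivariate trigonometric polynomial
$\ff(\bth)=\sum_{\mathbf{k}}\hat a_{\mathbf{k}}(\ff)
{\rm e}^{\iota\langle\mathbf{k},\bth\rangle}$ with $s_1\times s_2$ coefficients
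generates the block circulant matrix
$\Cn(\ff)=\sum_{\mathbf{k}}Z_n^{k_1}\otimes Z_n^{k_2}\otimes
\hat a_{\mathbf{k}}(\ff)$, where $Z_n$ is the cyclic shift. As in
\cite[Remark~1]{BDFF}, $n$ is taken larger than the degrees of the polynomials
involved. With $F_{\mathbf{n}}$ the unitary two-level Fourier matrix, we have
\cite{Davis}
\begin{equation}\label{eq:fourier}
\Cn(\ff)=(F_{\mathbf{n}}\otimes I_{s_1})\,
\diag_{\bth\in\Gamma_n}\big(\ff(\bth)\big)\,
(F_{\mathbf{n}}\otimes I_{s_2})^H .
\end{equation}
In the square case, the diagonal entries of $\Cn(\ff)$ are the diagonal entries
$\hat a_0^{(j,j)}(\ff)$ of the constant coefficient.

\subsection{Grid transfer operators for block circulant systems}
\label{ssec:transfer}

We recall the conditions imposed in \cite{BDFF,BDFFblock}, although
Section~\ref{sec:main} does not use them. For $s\times s$ trigonometric
polynomials $\ff$ and $\pp$, the prolongation associated with $\Cn(\ff)$ is
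\begin{equation}\label{eq:P}
P=\Cn(\pp)(K_{\mathbf{n}}^T\otimes I_s),\qquad K_{\mathbf{n}}=K_n\otimes K_n .
\end{equation}
The cutting matrix $K_n$ keeps the indices $0,2,\dots,n-2$ if $n$ is even, and
$1,3,\dots,n-2$ if $n$ is odd. With $\Omega(\bth)=\bth+\{0,\pi\}^2$, the
conditions are the following.
\begin{itemize}
\item[(P1)] $\ff\ge0$ is singular at exactly one point
$\bth_0\in[0,2\pi)^2$, where its kernel is spanned by a vector $q$.
\item[(P2)] $\mathbf{m}(\bth)=\sum_{\bxi\in\Omega(\bth)}\pp(\bxi)^H\pp(\bxi)$ is
HPD for all $\bth$.
\item[(P3)] The function $\sym=\pp\,\mathbf{m}^{-1}\pp^H$ satisfies
$\sym(\bth_0)q=q$.
\item[(P4)] $\limsup_{\bth\to\bth_0}
\big(1-\lambda_*(\sym(\bth))\big)/\lambda_{\min}(\ff(\bth))<\infty$, where
$\lambda_*(\sym)$ is the eigenvalue function corresponding to $q$ at $\bth_0$.
\end{itemize}

\subsection{TGM for the transformed saddle-point system}\label{ssec:tgm}

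Let $A$ be HPD, let $C\ge0$, and let $\alpha>0$. We put $D_1=\diag(A)$ and
\[
M=\alpha D_1^{-1},\qquad E=I-MA,\qquad G=2M-MAM,\qquad \Ch=C+BGB^H .
\]
The transformed matrix of \cite{Notay16} is
\begin{equation}\label{eq:Ahat}
\Ah=
\begin{bmatrix} I&O\\ BM&-I\end{bmatrix}
\begin{bmatrix} A&B^H\\ B&-C\end{bmatrix}
\begin{bmatrix} I&-MB^H\\ O&I\end{bmatrix}
=\begin{bmatrix} A&E^HB^H\\ -BE&\Ch\end{bmatrix}.
\end{equation}
Vectors are partitioned accordingly, $z=(z_1,z_2)$. The off-diagonal blocks
cancel in the Hermitian part, so
\begin{equation}\label{eq:pos}
\re(z^H\Ah z)=z_1^HAz_1+z_2^H\Ch z_2 .
\end{equation}
Suppose that $\Ch$ is HPD, and let $D_2=\diag(\Ch)$ and $\DD=\diag(D_1,D_2)$. By
\eqref{eq:pos}, $\Ah$ is nonsingular, and so is $\PP^H\Ah\PP$ for every $\PP$ of
full column rank. Hence the TGM with one step of damped Jacobi post-smoothing is
well defined, with iteration matrix
\begin{equation}\label{eq:tgm}
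\TGM=\big(I-\omega\DD^{-1}\Ah\big)\big(I-\PP(\PP^H\Ah\PP)^{-1}\PP^H\Ah\big).
\end{equation}

\section{TGM convergence in the multilevel block setting}\label{sec:main}

We begin with an inequality that requires no structure.

\begin{Lemma}\label{lem:key}
Let $A$ and $\Ch$ be HPD and $C\ge0$. Suppose that $\gamma_1,\gamma_2>0$ satisfy
\begin{equation}\label{eq:gamma}
G\ge\gamma_1^{-1}D_1^{-1},\qquad C+BA^{-1}B^H\le\gamma_2D_2 .
\end{equation}
Then, for every $z$ and $r=\Ah z$,
\begin{equation}\label{eq:key}
\re(r^Hz)\ \ge\ \gamma_1^{-1}\|r_1\|_{D_1^{-1}}^2
+\gamma_2^{-1}\|r_2\|_{D_2^{-1}}^2 .
\end{equation}
\end{Lemma}

\begin{proof}
Set $w=B^Hz_2$ and $v=Gw-Ez_1$. By \eqref{eq:Ahat},
\[
r_1=Az_1+E^Hw,\qquad r_2=Bv+Cz_2 .
\]
The definitions give $GA=I-E^2$, $AE=E^HA$, and $EG=GE^H$, from which
\[
z_1=Gr_1-Ev,\qquad w=E^Hr_1+Av .
\]
Insert these in $r^Hz=r_1^Hz_1+v^Hw+z_2^HCz_2$. The mixed terms
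$v^HE^Hr_1-r_1^HEv$ have zero real part, so
\begin{equation}\label{eq:sos}
\re(r^Hz)=\|r_1\|_G^2+\|v\|_A^2+\|z_2\|_C^2 .
\end{equation}
The first square is at least $\gamma_1^{-1}\|r_1\|^2_{D_1^{-1}}$. The matrix
$Y=D_2^{-1/2}[\,BA^{-1/2},\ C^{1/2}\,]$ satisfies $YY^H\le\gamma_2I$ and maps
$(A^{1/2}v,\,C^{1/2}z_2)$ to $D_2^{-1/2}r_2$. Therefore the other two squares
add up to at least $\gamma_2^{-1}\|r_2\|^2_{D_2^{-1}}$.
\end{proof}

The convergence theorem now follows by taking one inner product.

\begin{Theorem}\label{thm:main}
Consider the matrix $\Ah$ in \eqref{eq:Ahat} with
\[
A=\begin{bmatrix}\Cn(\ff_{A_x})&O\\ O&\Cn(\ff_{A_y})\end{bmatrix},\qquad
B=\big[\,\Cn(\ff_{B_x}),\ \Cn(\ff_{B_y})\,\big],\qquad C=\Cn(\ff_C).
\]
Here, for $\zeta\in\{x,y\}$, the symbols $\ff_{A_\zeta}\ge0$, $\ff_{B_\zeta}$,
and $\ff_C\ge0$ are bivariate trigonometric polynomials of sizes
$s_a\times s_a$, $s_c\times s_a$, and $s_c\times s_c$. Write
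$\Ch=\Cn(\ff_{\Ch})$, and assume that
\begin{enumerate}
\item $\ff_{A_x}$, $\ff_{A_y}$, and $\ff_{\Ch}$ are HPD at the points of
$\Gamma_n$;
\item $\ff_S=\ff_C+\ff_{B_x}\ff_{A_x}^{-1}\ff_{B_x}^H
+\ff_{B_y}\ff_{A_y}^{-1}\ff_{B_y}^H$ is essentially bounded;
\item with $\mu=\max_{\zeta,j}\|\ff_{A_\zeta}\|_\infty/
\hat a_0^{(j,j)}(\ff_{A_\zeta})$, we have $0<\alpha<2/\mu$ and
\begin{equation}\label{eq:omega}
0<\omega<2\min\left\{2\alpha-\alpha^2\mu,\
\frac{\min_j\hat a_0^{(j,j)}(\ff_{\Ch})}{\|\ff_S\|_\infty}\right\}.
\end{equation}
\end{enumerate}
Then $\rho(\TGM)<1$ for every $\PP$ of full column rank.
\end{Theorem}

\begin{proof}
By \eqref{eq:fourier}, $A$ and $\Ch$ are HPD, $C\ge0$, and the Fourier blocks of
$C+BA^{-1}B^H$ are the values of $\ff_S$ on $\Gamma_n$. Since $\ff_S$ is
continuous near these points, $C+BA^{-1}B^H\le\|\ff_S\|_\infty I$. Likewise
$\Cn(\ff_{A_\zeta})\le\|\ff_{A_\zeta}\|_\infty I$, so that $A\le\mu D_1$ and
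$G\ge(2\alpha-\alpha^2\mu)D_1^{-1}$. Thus \eqref{eq:gamma} holds with
\begin{equation}\label{eq:gammasymbol}
\gamma_1=\frac1{2\alpha-\alpha^2\mu},\qquad
\gamma_2=\frac{\|\ff_S\|_\infty}{\min_j\hat a_0^{(j,j)}(\ff_{\Ch})},
\end{equation}
and \eqref{eq:omega} reads $0<\omega/2<\min\{\gamma_1^{-1},\gamma_2^{-1}\}$.

Let $\lambda\ne0$ be an eigenvalue of \eqref{eq:tgm} with eigenvector $e$. Let
$z=e-\PP(\PP^H\Ah\PP)^{-1}\PP^H\Ah e$ be the error after the coarse grid
correction, and let $r=\Ah z$. Then
\begin{equation}\label{eq:eig}
\PP^Hr=0,\qquad e-z\in\ran\PP,\qquad \lambda e=z-\omega\DD^{-1}r .
\end{equation}
As $\lambda e\neq0$, we have $z\ne0$ and hence $r\ne0$. Scale $e$ so that
$\|r\|_{\DD^{-1}}=1$, and set $\nu=r^Hz$. The first two relations in
\eqref{eq:eig} give $r^He=\nu$. Multiplying the third by $r^H$, we obtain
\begin{equation}\label{eq:scalar}
\lambda\nu=\nu-\omega .
\end{equation}
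By Lemma~\ref{lem:key},
$\re\nu\ge\min\{\gamma_1^{-1},\gamma_2^{-1}\}>\omega/2$. So $\nu$ is closer to
$\omega$ than to $0$, and $|\lambda|=|\nu-\omega|/|\nu|<1$.
\end{proof}

\begin{Remark}\label{rmk:compare}
To obtain \cite[Theorem~5]{BDFF}, take $\PP$ block diagonal with three blocks of
the form \eqref{eq:P}. That theorem also assumes (P1)--(P4) for $\ff_{A_x}$,
$\ff_{A_y}$, and $\ff_{\Ch}$, which we did not need. It is printed with
$\max_j a_j$ in \eqref{eq:omega}, where $a_j=\hat a_0^{(j,j)}(\ff_{\Ch})$, and
its proof cancels this factor against $\max_j a_j^{-1}$. The factor that cancels
is $\min_j a_j$. There is no difference if all the $a_j$ are equal, in
particular if $s_c=1$. Subsection~\ref{ssec:max} shows that in general the
printed bound does not ensure convergence.
\end{Remark}

\begin{Remark}\label{rmk:general}
The circulant structure serves only to verify the hypotheses of
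Lemma~\ref{lem:key}. Whenever these hold and
$0<\omega<2/\max\{\gamma_1,\gamma_2\}$, the second paragraph of the proof gives
convergence, whatever the space dimension or the boundary conditions. The change
of variables $(z_1,w)\mapsto(r_1,v)$ in the lemma is a weighted form of the
classical unitary dilation of a contraction \cite{Halmos}, here of the Jacobi
iteration matrix $E$.
\end{Remark}

\section{Extension to convergence rates}\label{sec:rate}

Theorem~\ref{thm:main}, like \cite[Theorem~5]{BDFF}, asserts convergence but no
rate. The proof in \cite{BDFF} passes through a quantitative bound, and in this
section we show that the shorter argument gives that bound too. As in
\cite{BDFFscalar}, a pair $(X,P)$ with $X\ge0$ has the approximation property
with constant $\kappa>0$ if
\begin{equation}\label{eq:ap}
\min_y\|x-Py\|^2_{\diag(X)}\le\kappa\|x\|_X^2\qquad\text{for all }x .
\end{equation}

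\subsection{Localization of the eigenvalues}

With the best constants in \eqref{eq:gamma}, the next statement gives the bound
of \cite[Theorem~4.4]{Notay16}, as reproduced in \cite{BDFF,BDFFscalar}, for all
$\omega$ for which that bound is smaller than one.

\begin{Proposition}\label{prop:rate}
Assume the hypotheses of Lemma~\ref{lem:key} and
$0<\omega<2/\max_i\gamma_i$. Let $\PP=\diag(P_1,P_2)$ have full column rank, and
let $(A,P_1)$ and $(\Ch,P_2)$ satisfy \eqref{eq:ap} with constants $\kappa_1$ and
$\kappa_2$. Let $\tilde\gamma$ and $\tilde\kappa$ be the harmonic means of
$\gamma_1,\gamma_2$ and of $\kappa_1,\kappa_2$. Then every eigenvalue
$\lambda\neq0$ of $\TGM$ satisfies
\begin{align*}
1-\omega\max_i\gamma_i\le\lambda&\le1-\omega/\max_i\kappa_i
&&\text{if }\lambda\in\mathbb{R},\\
|\lambda|^2&\le1-\omega(2-\omega\tilde\gamma)/\tilde\kappa
&&\text{if }\lambda\notin\mathbb{R}.
\end{align*}
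\end{Proposition}

\begin{proof}
Take $z$, $r$, and $\nu$ as in \eqref{eq:eig}--\eqref{eq:scalar}, so that
$\lambda=1-\omega/\nu$. Let $t_i=\|r_i\|^2_{D_i^{-1}}$, so that $t_1+t_2=1$. By
\eqref{eq:eig}, $z_i-\nu D_i^{-1}r_i$ belongs to $\ran P_i$, and $D_i^{-1}r_i$
is $D_i$-orthogonal to $\ran P_i$. Hence
\[
r_i^Hz_i=\nu t_i,\qquad \min_y\|z_i-P_iy\|_{D_i}^2=|\nu|^2t_i .
\]
Now \eqref{eq:key}, and \eqref{eq:pos} combined with \eqref{eq:ap}, give
\[
\re\nu\ge\frac{t_1}{\gamma_1}+\frac{t_2}{\gamma_2},\qquad
\re\nu\ge|\nu|^2\Big(\frac{t_1}{\kappa_1}+\frac{t_2}{\kappa_2}\Big).
\]
If $\nu$ is real, then $1/\max_i\gamma_i\le\nu\le\max_i\kappa_i$, which is the
first claim. Otherwise we use a standard balancing argument, cf.\ \cite{BS}. The
matrix $\diag(I,-I)\Ah$ is Hermitian, so
$\nu(t_1-t_2)=r_1^Hz_1-r_2^Hz_2$ is real, and this forces $t_1=t_2=1/2$. Thus
$\tilde\gamma\re\nu\ge1$ and $\tilde\kappa\re\nu\ge|\nu|^2$, and
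\[
|\lambda|^2=1-\frac{\omega(2\re\nu-\omega)}{|\nu|^2}
\le1-\omega(2-\omega\tilde\gamma)\frac{\re\nu}{|\nu|^2}
\le1-\frac{\omega(2-\omega\tilde\gamma)}{\tilde\kappa}.\qedhere
\]
\end{proof}

\subsection{Independence of the matrix size}

Let $d(\bth)$ be the distance from $\bth$ to $\bth_0$ on the torus. We say that
$\ff$ in (P1) has a zero of order two if $\ff(\bth)\ge c_0d(\bth)^2I$ near
$\bth_0$ for some $c_0>0$. By compactness, this then holds for all $\bth$ with a
smaller $c_0$. The Fourier reduction in the next proof follows \cite{BDFFblock}.

\begin{Lemma}\label{lem:ap}
Let $\ff$ and $\pp$ satisfy {\rm(P1)--(P4)}, and suppose that $\ff$ is scalar or
has a zero of order two. Then, for even $n$, the matrix $P$ in \eqref{eq:P} has
full column rank and $(\Cn(\ff),P)$ satisfies \eqref{eq:ap} with $\kappa$
independent of $n$.
\end{Lemma}

\begin{proof}
Stack the four matrices $\pp(\bxi)$, $\bxi\in\Omega(\bth)$, starting with
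$\pp(\bth)$, into a $4s\times s$ matrix $W(\bth)$. By (P2), $W$ has full column
rank and the orthogonal projector $Q=I-W\mathbf{m}^{-1}W^H$ is smooth in $\bth$.
Its diagonal blocks are the matrices $I-\sym(\bxi)$, and its first block column
$N$ satisfies $N^HN=I-\sym$. We claim that
\begin{equation}\label{eq:symbolap}
I-\sym(\bth)\le c\,\ff(\bth)\qquad\text{for some $c>0$ and all }\bth .
\end{equation}
For scalar $\ff$ this follows from (P3), (P4), and compactness. In the other
case, (P3) gives $N(\bth_0)q=0$, so $N(\bth_0)=R\,\ff(\bth_0)$ for some constant
matrix $R$. The smooth periodic function $N-R\ff$ vanishes at $\bth_0$, so its
norm is at most $L\,d(\bth)$ for some $L$. Then \eqref{eq:symbolap} follows from
\[
\|Nx\|_2\le\|R\|_2\|\ff x\|_2+L\,d\,\|x\|_2
\le\big(\|R\|_2\|\ff\|_\infty^{1/2}+Lc_0^{-1/2}\big)(x^H\ff x)^{1/2}.
\]

For even $n$, a vector lies in the range of $K_{\mathbf{n}}^T\otimes I_s$
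exactly when its Fourier blocks are constant on each class
$\Omega(\bth)\subset\Gamma_n$. In the Fourier basis, $\ran P$ is therefore the
direct sum of the spaces $\ran W(\bth)$, one for each class. In particular $P$
has full column rank. For a vector $x=(x_{\bxi})_{\bxi\in\Omega(\bth)}$, the
squared distance from $\ran W(\bth)$ is
\[
\|Q(\bth)x\|_2^2\le4\sum_{\bxi}x_{\bxi}^H\big(I-\sym(\bxi)\big)x_{\bxi}
\le4c\sum_{\bxi}x_{\bxi}^H\ff(\bxi)x_{\bxi}.
\]
Summing over the classes gives \eqref{eq:ap} with
$\kappa=4c\max_j\hat a_0^{(j,j)}(\ff)$.
\end{proof}

\begin{Theorem}\label{thm:uniform}
Fix the symbols, $\alpha$, and $\omega$ as in Theorem~\ref{thm:main}. Let $\PP$
be block diagonal with blocks \eqref{eq:P} satisfying {\rm(P1)--(P4)} for
$\ff_{A_x}$, $\ff_{A_y}$, and $\ff_{\Ch}$. Suppose that each of these three
symbols is scalar or has a zero of order two. Then there is $\rho_*<1$ such that
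$\rho(\TGM)\le\rho_*$ for all even $n$ for which assumption~1 of
Theorem~\ref{thm:main} holds.
\end{Theorem}

\begin{proof}
Apply Proposition~\ref{prop:rate} with the constants in \eqref{eq:gammasymbol}
and in Lemma~\ref{lem:ap}, taking for $\kappa_1$ the larger of the constants of
$\ff_{A_x}$ and $\ff_{A_y}$. None of them depends on $n$.
\end{proof}

\begin{Remark}
Assumption~1, which comes from \cite{BDFF}, keeps the zeros off the grid. For a
symbol with real coefficients, (P1) forces $\bth_0\in\{0,\pi\}^2$, and these
points belong to $\Gamma_n$ when $n$ is even. This is why we allow complex
entries. Theorem~\ref{thm:main} itself holds for either parity of $n$.
\end{Remark}

\section{Examples}\label{sec:examples}

Both examples use $\bth_0=(\pi,\pi)$ and the scalar polynomials
\[
\phi=2+\cos\theta_1+\cos\theta_2,\qquad
\psi=(1-\cos\theta_1)(1-\cos\theta_2).
\]
The only zero of $\phi$ is $\bth_0$, and it has order two. The symbol
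$\pp=\diag(\psi,I)$ satisfies (P2), with
\[
\sym=\diag\big(\sigma,\tfrac14I\big),\qquad
\sigma=\prod_{i=1}^2
\frac{(1-\cos\theta_i)^2}{(1-\cos\theta_i)^2+(1+\cos\theta_i)^2}
=1-O\big(d(\bth)^4\big).
\]
Hence it satisfies (P3) and (P4) whenever $q$ is the first unit vector and
$\lambda_{\min}(\ff)$ equals $\phi$ or $\phi^2$ near $\bth_0$.

\subsection{Choice of the relaxation parameter}\label{ssec:max}

We show that the inner minimum in \eqref{eq:omega} cannot be replaced by a
maximum, even under all the other hypotheses of \cite[Theorem~5]{BDFF}. Let
$n\ge3$ be odd, $s_a=3$, $s_c=2$, $\ff_{B_y}=O$, and
\[
\ff_{A_x}=\ff_{A_y}=\begin{bmatrix}\phi&0&0\\0&2&-1\\0&-1&2\end{bmatrix},\qquad
\ff_{B_x}=\begin{bmatrix}0&0&0\\0&1&1\end{bmatrix},\qquad
\ff_C=\begin{bmatrix}\phi&0\\0&0\end{bmatrix}.
\]
All matrices are real, $D_1=2I$, and $\mu=2$. With $\alpha=1/6$ we find
\[
\ff_S=\diag(\phi,2),\qquad \|\ff_S\|_\infty=4,\qquad
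\ff_{\Ch}=\diag\big(\phi,\tfrac{23}{72}\big).
\]
Since $n$ is odd, $\bth_0\notin\Gamma_n$. Use $\pp=\diag(\psi,I)$, of the
appropriate size, for all three blocks of $\PP$. Then (P1)--(P4) hold. Moreover
$\PP$ has full column rank, because the kernel of the unilevel circulant
generated by $1-\cos\theta$ consists of the constant vectors and meets
$\ran K_n^T$ only in $0$. The bound printed in \cite{BDFF} is
$\omega<2\min\{5/18,\,2/4\}=5/9$, so it allows $\omega=1/2$.

Choose a node discarded by $K_{\mathbf{n}}$. Consider the vectors supported at
this node whose three parts are $(0,t,t)$, $(0,0,0)$, and $(0,u)$, with
$t,u\in\mathbb{C}$. They form a subspace that is invariant under $\Ah$ and $\DD$
and is annihilated by $\PP^H$. On it the coarse grid correction is the identity,
and in the coordinates $(t,u)$ the TGM acts as
\[
I-\frac12\begin{bmatrix}2&0\\[2pt]0&\frac{23}{72}\end{bmatrix}^{-1}
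\begin{bmatrix}1&\frac{11}{12}\\[2pt]-\frac{11}{6}&\frac{23}{72}\end{bmatrix}
=\begin{bmatrix}\frac34&-\frac{11}{48}\\[2pt]\frac{66}{23}&\frac12\end{bmatrix}.
\]
The determinant is $95/92$, so $\rho(\TGM)\ge\sqrt{95/92}>1$. Replacing
$\theta_1$ by $\theta_1+1$ in $\phi$ and $\psi$ gives a complex example for even
$n$, with the same $2\times2$ matrix.

\subsection{Zeros of higher order}

The additional assumption in Lemma~\ref{lem:ap} cannot simply be dropped. Let
\[
\ff=\phi^2I_2+gg^T,\qquad g=(\sin\theta_1,-1)^T,\qquad \pp=\diag(\psi,1).
\]
Then $\lambda_{\min}(\ff)=\phi^2$ and $q=(1,0)^T$, so (P1)--(P4) hold. For even
$n$, take the Fourier mode with frequency $\bth=(\pi+2\pi/n,\pi)$ and amplitude
$x=(1,\sin\theta_1)^T$. Its squared distance from $\ran P$ is
$x^H(I-\sym(\bth))x\ge\frac34\sin^2(2\pi/n)$, whereas
$x^H\ff(\bth)x=O(n^{-4})$. The constant in \eqref{eq:ap} therefore grows at
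least like $n^2$. This does not affect Theorem~\ref{thm:main}, which places no
restriction on the order of the zeros.

\section{Conclusions}\label{sec:conclusions}

We derived the convergence theorem of \cite{BDFF}, with the necessary correction
to the bound on $\omega$, from the identity \eqref{eq:sos} and the scalar
equation \eqref{eq:scalar}. The proof also separates the roles of the
hypotheses. When $A$ and $\Ch$ are positive definite, the bounds on $\alpha$ and
$\omega$ give convergence for every full-rank prolongation. The conditions on
the grid transfer symbols are needed only for estimates of the rate, such as
Theorem~\ref{thm:uniform}.

\end{document}
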